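# EQUILIBRIUM AND THE LIQUIDITY PREMIUM FOR TWO POWER-UTILITY INVESTORS WITH SMALL TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

An exact equilibrium is constructed, for every sufficiently small proportional bid–ask spread $\varepsilon$, in an infinite-horizon exchange economy with a lognormal dividend. There are two investors with power or logarithmic utility, who may differ in risk aversion, patience and beliefs. The interest rate, the stock price and its volatility are endogenous, and the revenue from the spread is used to retire shares. It is assumed that the investors have a motive to share risk, that four Merton values are finite, and that without costs both investors are long and their holdings increase with their consumption shares. The last conditions are verified for several classes of economies.

In this equilibrium the stock carries a strictly positive liquidity premium of order $\varepsilon^{2/3}$, which is an explicit multiple of spread times turnover. The change in the stock price is computed to the same order and can have either sign. When the investors' survival indices differ by a suitable amount of order $\varepsilon^{2/3}$, the costs can keep both investors in the market forever, or can leave the identity of the survivor to chance.

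## CONTENTS

1. Introduction
2. Formulation of the model
3. Consumption shares and the frictionless economy
4. The equations between trades
5. Determination of the free boundaries
6. Construction and verification of the equilibrium
7. Turnover and the liquidity premium
8. Sensitivity of the stock price
9. Survival of the investors

Appendix: Sufficient conditions for the standing assumptions

**1. Introduction.** Merton [22] solved the consumption problem of a power-utility investor who takes prices as given and trades for free. Magill and Constantinides [21] added proportional costs, with a view to learning how such costs affect equilibrium. The investor's problem was solved by Davis and Norman [9] and, assuming only a finite value function, by Shreve and Soner [24], who observed that the equilibrium question was still out of reach.

The Appendix of [24] shows that the extra return which compensates one investor for a cost $\varepsilon$ is of order $\varepsilon^{2/3}$. This *liquidity premium*, studied earlier by Constantinides [7], is an indifference rate. Whether a market would pay it is another matter, because every purchase is someone's sale and because the interest rate and the volatility also adjust.

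Later equilibrium models simplify the preferences or the prices. Vayanos [26] and Vayanos and Vila [27] use overlapping generations with deterministic trading. Weston [29], Loewenstein and Qin [20] and Choi, Duraj and Weston [6] prove existence in stylized economies. Herdegen and Muhle-Karbe [14] construct approximate equilibria for exponential investors.

The work closest to ours is that of Gonon, Muhle-Karbe and Shi [12]. They treat two mean-variance investors with zero interest rate and exogenous volatility, and find a liquidity premium which is a reflected Brownian motion with mean zero. Herdegen, Muhle-Karbe and Possamaï [15] make the volatility endogenous when costs are quadratic and risk aversions are close. In [12], well-posedness with endogenous volatility and nonquadratic costs is described as open. Economies with power utility and an endogenous interest rate have been studied numerically, in discrete time, by Heaton and Lucas [13] and Buss and Dumas [5]. We know of no published construction of such an equilibrium with proportional costs in continuous time.

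The present paper places two investors with the preferences and solvency constraint of [24] in the exchange economy of Wang [28] and Bhamra and Uppal [3]. Theorem 6.1 constructs an equilibrium for every small spread. Markets clear exactly and the policies are exactly optimal.

To describe the prices, let $\omega$ be the first investor's share of aggregate risk tolerance, and let $\phi$ be that investor's frictionless share of the stock. Theorem 7.3 shows that the stock is discounted at the rate given by the consumption-based capital asset pricing model [4], plus a premium which to leading order is

$$
2\,\frac{d\omega}{d\phi}\times\text{spread}\times\text{turnover}. \tag{1.1}
$$

This premium is strictly positive and of order $\varepsilon^{2/3}$. Thus the exponent of [24] persists in equilibrium. Relations between premium and turnover were found by Amihud and Mendelson [1] for exogenous holding periods, and in [10] for one investor's indifference rate.

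A positive premium need not lower the price, because the interest rate moves too. Theorem 8.1 gives the price to order $\varepsilon^{2/3}$. For two otherwise identical investors whose beliefs differ slightly, the price rises if relative risk aversion exceeds one and falls if it is below one. That costs can raise a price was seen, in a different model, in [26].

Finally, without costs the investor with the larger survival index disappears (Yan [30]). Theorem 9.1 shows that this rule can fail in two ways when the indices differ by an amount of order $\varepsilon^{2/3}$.

The results have limits. There are two investors, the spread is small, and its revenue stays in the economy. We need a monotonicity condition on the frictionless holdings, which plays the role of the condition $0<\theta_*<1$ in the Appendix of [24]. Proposition A.1 verifies it in several cases, including arbitrary unequal risk aversions when beliefs and discount rates agree, growth is nonnegative and volatility is small. We do not prove that the equilibrium is unique.

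Our method rests on the fact that holdings are constant between trades. For fixed holdings the equilibrium conditions are ordinary differential equations on a short interval. Matching neighboring intervals gives one more ordinary differential equation. This equation is exact, and it is a regular perturbation of the frictionless one.

Several ingredients are borrowed. Shadow prices come from [8] and [17], and the ratio of marginal utilities as a state variable from [2]. The implicit function theorem in $\varepsilon^{1/3}$ was applied to one investor's free boundaries in [11]. The averaging in Section 7 follows the ideas of [16] and [25].

**2. Formulation of the model.** Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. A firm pays dividends, the only source of consumption, at the total rate

$$
D(t)=\exp(gt+\sigma W(t)),\qquad \sigma>0 .
$$

It has $N(t)$ shares outstanding, each of which receives $D/N$. There is a money market in zero net supply, with interest rate $r(t)$. Investor $i\in\{1,2\}$ begins with no money and $\bar\varphi_i>0$ shares, where $\bar\varphi_1+\bar\varphi_2=1$.

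As in [24], a share with price $S$ is bought for $S^a=S/(1-\lambda)$ and sold for $S^b=(1-\mu)S$, where $\lambda,\mu\in[0,1)$. We put

$$
\varepsilon=\log(S^a/S^b)>0,\qquad h=\varepsilon^{1/3}.
$$

A *policy* $(C,L,M)$ consists of a nonnegative, locally integrable consumption rate and the cumulative numbers of shares bought and sold. All three are adapted, and $L,M$ are nondecreasing and right-continuous. Investor $i$ then holds $\varphi=\bar\varphi_i+L-M$ shares and an amount $B$ of money, where

$$
dB=(rB-C+\varphi D/N)\,dt-S^a\,dL+S^b\,dM,\qquad B(0-)=0. \tag{2.1}
$$

The policy is *admissible* if $B+\varphi^+S^b-\varphi^-S^a\ge0$ at all times. Investor $i$ maximizes

$$
E\int_0^\infty e^{-\beta_it}Z_i(t)\,U_{p_i}(C(t))\,dt,\qquad Z_i(t)=e^{\delta_iW(t)-\delta_i^2t/2}. \tag{2.2}
$$

Here $p_i<1$, $U_p(c)=c^p/p$ for $p\neq0$, and $U_0(c)=\log c$. The density $Z_i$ expresses the belief that $W$ has drift $\delta_i$. We write $\gamma_i=1-p_i$.

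DEFINITION 2.1. An *equilibrium* consists of a bounded progressive process $r$, a positive Itô process $S$, a positive adapted process $N$, and for each investor a policy which is optimal among the admissible ones given $(r,S,N)$, such that

$$
C_1+C_2=D,\qquad \varphi_1+\varphi_2=N,\qquad B_1+B_2=0 .
$$

REMARK 2.2. These conditions imply that the money paid by buyers equals the money received by sellers. More shares are therefore sold than bought. One may think of the firm as making the market with no cash of its own and retiring the shares it gains. Each investor pays the full cost of each trade, but no goods leave the economy.

Define

$$
e_i=\gamma_i\sigma-\delta_i,\qquad \kappa_i=\beta_i+\tfrac12\delta_i^2+\gamma_ig,\qquad K=e_2-e_1,\qquad b_0=\kappa_2-\kappa_1 .
$$

The number $\kappa_i$ is the *survival index* of [30]. If investor $j$ were alone, the price of risk would be $e_j$ and the interest rate would be $r_j=\kappa_j-e_j^2/2$. Merton's consumption rate for investor $i$ in that market is

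$$
A_{ij}=\frac{\beta_i-p_ir_j}{1-p_i}-\frac{p_i(e_j+\delta_i)^2}{2(1-p_i)^2}.
$$

STANDING ASSUMPTION 2.3. $0<K<\gamma_2\sigma$, and $A_{ij}>0$ for $i,j\in\{1,2\}$.

Up to labeling, $K>0$ says that $e_1\ne e_2$, so that there is a motive to share risk. The inequality $K<\gamma_2\sigma$ says that each investor perceives a positive equity premium in the other's market. It is automatic under common beliefs. The inequalities $A_{ij}>0$ are condition (1.1) of [24].

**3. Consumption shares and the frictionless economy.** For $\xi\in\mathbb R$, define the consumption shares $w_i(\xi)\in(0,1)$ and the risk tolerance shares $\omega_i(\xi)$ by

$$
w_1+w_2=1,\qquad \gamma_1\log w_1-\gamma_2\log w_2=\xi,\qquad \omega_i=\frac{w_i/\gamma_i}{w_1/\gamma_1+w_2/\gamma_2}.
$$

We write $\omega=\omega_1$, and a prime denotes $\partial/\partial\xi$. Then

$$
(\log w_1)'=\frac{\omega_2}{\gamma_1},\qquad (\log w_2)'=-\frac{\omega_1}{\gamma_2},\qquad \omega'=\omega_1\omega_2\Big(\frac{\omega_2}{\gamma_1}+\frac{\omega_1}{\gamma_2}\Big). \tag{3.1}
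$$

These expressions, and the $w_i$ themselves, are smooth functions of $\omega$ on a neighborhood of $[0,1]$. This is the source of all uniformity in $\xi$ below. We denote by $C_b^\infty$ the functions of $\xi$ which are bounded together with all their derivatives.

With costs, the investors' prices of risk differ by an amount $\Delta$. Define

$$
\begin{aligned}
&\eta=\omega_1e_1+\omega_2e_2,\qquad \eta_1=\eta+\omega_2\Delta,\qquad \eta_2=\eta-\omega_1\Delta,\qquad \Xi=K+\Delta,\\
&b=b_0+\tfrac12(\eta_1^2-\eta_2^2)=b_0+\eta\Delta+\tfrac12(\omega_2-\omega_1)\Delta^2,\\
&r=\textstyle\sum_i\omega_i\big(\kappa_i-\tfrac12\eta_i^2\big)-\tfrac12\omega'\,\Xi^2,\qquad \mathcal Af=\tfrac12\Xi^2f''+bf'.
\end{aligned}\tag{3.2}
$$

LEMMA 3.1. *Let $\Delta$ be a bounded progressive process and let $d\xi=b\,dt+\Xi\,dW$. Put $c_i=w_i(\xi)D$ and $H_i=e^{-\beta_it}Z_ic_i^{-\gamma_i}$. Then*

$$
dH_i=-H_i(r\,dt+\eta_i\,dW). \tag{3.3}
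$$

PROOF. By (3.1), $\gamma_1\log w_1$ has diffusion coefficient $\omega_2\Xi=\eta_1-e_1$ and drift $\omega_2b-\frac12\omega'\Xi^2=r+\frac12\eta_1^2-\kappa_1$. Also $\log H_1=-\kappa_1t-e_1W-\gamma_1\log w_1$. This gives (3.3) for $i=1$. The case $i=2$ is the same. □

We seek the wealth of investor $i$ in the form $X_i=DV_i$, and we write

$$
v_i=\log V_i,\qquad a_i=v_i-\log w_i,\qquad u_i=\sigma+\Xi v_i'.
$$

Thus $e^{a_i}$ is the wealth–consumption ratio and $u_i$ is the volatility of wealth. Whenever $dv_i=\mathcal Av_i\,dt+\Xi v_i'\,dW$, the budget equation

$$
dX_i=[(r+\eta_iu_i)X_i-c_i]\,dt+u_iX_i\,dW \tag{3.4}
$$

is equivalent to

$$
\mathcal Av_i+g-r-\eta_iu_i+\tfrac12u_i^2+e^{-a_i}=0. \tag{3.5}
$$

The left side of (3.5) is the drift of $H_iX_i+\int H_ic_i\,dt$, divided by $H_iX_i$. Now $H_iX_i=\mathcal Z_iI_i$, where $I_i=w_i^{-\gamma_i}V_i$, and $\mathcal Z_i=e^{-\beta_it}Z_iD^{1-\gamma_i}$ is a geometric Brownian motion with mean rate $-A_{ii}$ and volatility $\sigma-e_i$. The left side of (3.5) therefore also equals

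$$
I_i^{-1}\big[\mathcal AI_i+(\sigma-e_i)\Xi I_i'-A_{ii}I_i+w_i^{1-\gamma_i}\big]. \tag{3.6}
$$

Without costs, $\Delta=0$ and $H_2$ is a constant multiple of $H_1$. Both equations (3.5) then read $\mathcal P(w_1^{-\gamma_1}V_i)=w_1^{-\gamma_1}w_i$, where $\mathcal P=Q(d/d\xi)$ and

$$
Q(z)=\kappa_1-g-b_0z-\tfrac12(\sigma-e_1+Kz)^2 .
$$

Substitution gives

$$
Q(0)=A_{11},\qquad Q(1/\gamma_1-1)=A_{12},\qquad Q(-1/\gamma_2)=A_{21},\qquad Q(-1)=A_{22}.
$$

Hence $Q$ has real roots $z_-<0<z_+$, and these four arguments lie strictly between them. The kernel

$$
\Gamma(y)=\frac{2\min\{e^{-z_+y},e^{-z_-y}\}}{K^2(z_+-z_-)}
$$

is the Green function of $\mathcal P$, and $\int\Gamma(y)e^{zy}dy=1/Q(z)$ for $z_-<z<z_+$. We define the frictionless solution, marked by a superscript $0$, by

$$
e^{a_i^0(\xi)}=\int_{\mathbb R}\Gamma(y)\,\frac{f_i(\xi+y)}{f_i(\xi)}\,dy,\qquad f_i=w_1^{-\gamma_1}w_i. \tag{3.7}
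$$

LEMMA 3.2. *The functions $a_i^0$ are in $C_b^\infty$. As $\xi\to\pm\infty$ they have finite limits and their derivatives tend to zero.*

PROOF. By (3.1), $(\log f_1)'$ is a convex combination of $0$ and $1/\gamma_1-1$, and $(\log f_2)'$ is a convex combination of $-1/\gamma_2$ and $-1$. So the integrand in (3.7) lies between two positive, exponentially decaying functions of $y$ which do not depend on $\xi$. Each $f_i^{(n)}/f_i$ is a polynomial in $\omega$. We may therefore differentiate under the integral and apply dominated convergence. □

This is the equilibrium of [28] and [3]. Put $v^0=\log(V_1^0+V_2^0)$. The stock price is $De^{v^0}$, and its volatility and the holding of investor 1 are

$$
\sigma_S=\sigma+K(v^0)',\qquad \phi=\frac{u_1^0V_1^0}{u_1^0V_1^0+u_2^0V_2^0}.
$$

STANDING ASSUMPTION 3.3. On $\mathbb R$, we have $u_1^0>0$, $u_2^0>0$ and $\phi'>0$.

This condition involves only the explicit integrals (3.7). Sufficient conditions are given in the Appendix. Put $\zeta^0=\log(\phi/(1-\phi))$.

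LEMMA 3.4. *The functions $u_1^0$, $u_2^0$, $u_1^0-u_2^0$ and $(\zeta^0)'$ are bounded below by a positive constant.*

PROOF. Since $V_i^0$ is bounded and $u_i^0V_i^0=\sigma V_i^0+K(V_i^0)'$,

$$
Ke^{\sigma\xi/K}V_i^0(\xi)=\int_{-\infty}^\xi e^{\sigma y/K}u_i^0(y)V_i^0(y)\,dy .
$$

So $V_1^0/V_2^0$ at $\xi$ is an average of the increasing function $e^{\zeta^0}$ over $(-\infty,\xi)$. It is therefore less than $e^{\zeta^0(\xi)}$, which means $u_1^0>u_2^0$.

By Lemma 3.2, the triple $(u_1^0,u_2^0,(\zeta^0)')$ tends to $(\sigma+K/\gamma_1,\ \sigma,\ 1/\gamma_1)$ at $-\infty$ and to $(\sigma,\ \sigma-K/\gamma_2,\ 1/\gamma_2)$ at $+\infty$. All four functions are thus positive and have positive limits. □

The following functions are therefore in $C_b^\infty$ and bounded away from zero:

$$
J=\frac{K\,u_1^0u_2^0\,(\zeta^0)'}{\sigma\,(u_1^0-u_2^0)},\qquad \ell=\Big(\frac{3K^2}{2\sigma_SJ}\Big)^{1/3}. \tag{3.8}
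$$

From now on, constants implied by $O(\cdot)$ are uniform in the state, in time and in small $h$.

**4. The equations between trades.** Each investor will value the stock at a shadow price $S_i\in[S^b,S^a]$. Let $q=\log(S_1/S_2)$. While no trade occurs, we seek $v_1,v_2,q$ and $\Delta$ as functions of $\xi$.

Put $V=V_1+V_2$ and $n_i=V_i/V$. Define $\sigma_i$, $y_i$, $d_i$ and $\zeta$ by

$$
\sigma_1-\sigma_2=\Xi q',\qquad y_i=\frac{n_iu_i}{\sigma_i},\qquad y_1+y_2=1, \tag{4.1}
$$

$$
d_1=\frac1{V(y_1+e^qy_2)},\qquad d_2=e^qd_1,\qquad \zeta=\log\frac{y_1}{y_2}-q. \tag{4.2}
$$

We shall see that $\sigma_i$ and $d_i$ are the volatility and dividend yield of $S_i$, that $y_i$ is investor $i$'s share of the value of the stock, and that $\zeta=\log(\varphi_1/\varphi_2)$. The system to be solved consists of (3.5) for $i=1,2$, together with

$$
\mathcal Aq=m_1-m_2,\qquad \zeta'=0,\qquad\text{where } m_i=\eta_i\sigma_i-\tfrac12\sigma_i^2-d_i. \tag{4.3}
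$$

Write $a=(a_1,a_2)$ and $\mathbf a=(a,a')$. Let $\mathcal K\subset[0,1]\times\mathbb R^4$ be the closure of the curve $\xi\mapsto(\omega,\mathbf a^0)$. It is compact by Lemma 3.2.

LEMMA 4.1. *For $(\omega,\mathbf a)$ in a neighborhood of $\mathcal K$ and $(\Delta,q,q')$ small, the system (3.5), (4.3) is equivalent to*

$$
a''=F(\omega,\mathbf a,\Delta),\qquad q''=F_1(\omega,\mathbf a,\Delta,q,q'),\qquad \Delta'=F_2(\omega,\mathbf a,\Delta,q,q'), \tag{4.4}
$$

*with smooth right sides. At $\Delta=q=q'=0$,*

$$
F_1=0,\qquad \partial_\Delta F_1=2\sigma_S/K^2,\qquad F_2=-J .
$$

*Here $\sigma_S$ and $J$ are smooth positive functions of $(\omega,\mathbf a)$ which agree with those of Section 3 along the frictionless curve.*

PROOF. When $q'=0$, (4.1) has the solution $\sigma_1=\sigma_2=n_1u_1+n_2u_2>0$. The derivative of $y_1+y_2$ with respect to a common shift of $\sigma_1,\sigma_2$ is negative. So (4.1) defines $\sigma_i$ smoothly for small $q'$.

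Because $\Xi\ne0$, we can solve (3.5) for $a''$ and the first equation of (4.3) for $q''$. At $q=q'=0$ we have $m_1-m_2=\Delta(n_1u_1+n_2u_2)$, which gives the claims about $F_1$.

Finally,

$$
\zeta=\log(w_1/w_2)+a_1-a_2+\log(u_1/u_2)-\log(\sigma_1/\sigma_2)-q .
$$

Differentiate in $\xi$ and substitute (3.1), $F$ and $F_1$. The result is affine in $\Delta'$ with smooth coefficients. At $\Delta=q=q'=0$ on the frictionless curve it equals

$$
(\zeta^0)'+\Big(\frac{v_1'}{u_1}-\frac{v_2'}{u_2}\Big)\Delta'=(\zeta^0)'+\frac{\sigma(u_1-u_2)}{Ku_1u_2}\,\Delta' .
$$

By Lemma 3.4, both coefficients are positive on $\mathcal K$, and hence nearby. Solving for $\Delta'$ gives $F_2$. □

**5. Determination of the free boundaries.** We first solve (4.4) on one interval with midpoint $s$. We require $q=\pm\varepsilon$ and $q'=0$ at its ends. Substitute

$$
\xi=s+h\tau,\qquad \Delta=h\hat\Delta,\qquad q=h^3\hat q,
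$$

and let a dot denote $d/d\tau$. Then

$$
\dot\omega=h\omega',\qquad \dot{\mathbf a}=h(a',F),\qquad \dot{\hat\Delta}=F_2,\qquad \ddot{\hat q}=h^{-1}F_1(\omega,\mathbf a,h\hat\Delta,h^3\hat q,h^2\dot{\hat q}). \tag{5.1}
$$

Since $F_1(\omega,\mathbf a,0,0,0)=0$, this system is smooth in $h$ across $h=0$, and we allow $h$ to be negative. The boundary conditions are

$$
\hat q(\pm l)=\pm1,\qquad \dot{\hat q}(\pm l)=0. \tag{5.2}
$$

LEMMA 5.1. *For $(\omega,\mathbf x)$ near $\mathcal K$ and $|h|$ small, there are $l>0$ and a solution of (5.1), (5.2) for which $(\omega,\mathbf a)$ takes the value $(\omega,\mathbf x)$ at $\tau=0$. Both depend smoothly on $(\omega,\mathbf x,h)$. At $h=0$,*

$$
l^3=\frac{3K^2}{2\sigma_SJ},\qquad \hat\Delta=-J\tau,\qquad \dot{\hat q}=\frac3{2l}\Big(1-\frac{\tau^2}{l^2}\Big),\qquad \hat q(0)=0. \tag{5.3}
$$

*Moreover $|\hat q|\le1$ on $[-l,l]$, the length $l$ is even in $h$, and $\mathbf a$ is unchanged under $(\tau,h)\mapsto(-\tau,-h)$.*

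PROOF. The unknowns are $l$ and the values of $\hat\Delta,\hat q,\dot{\hat q}$ at $\tau=0$. At $h=0$ we have $\ddot{\hat q}=2\sigma_S(\hat\Delta(0)-J\tau)/K^2$, so (5.3) solves (5.2).

Variations of the last three unknowns correspond bijectively to quadratic polynomials $P$ added to $\hat q$. If $l$ varies by $l_1$, the linearized conditions are

$$
P(\pm l)=0,\qquad \dot P(\pm l)=3l_1/l^2 .
$$

The first pair gives $\dot P(l)=-\dot P(-l)$. Hence $l_1=0$ and $P=0$. The implicit function theorem therefore applies, uniformly near the compact set $\mathcal K$.

For small $h$, the function $\dot{\hat q}$ is strictly concave and vanishes at $\pm l$. So $\hat q$ increases from $-1$ to $1$. The problem is invariant under $(\tau,h,\hat\Delta,\hat q)\mapsto(-\tau,-h,-\hat\Delta,-\hat q)$, and local uniqueness gives the symmetries. □

We now choose the midpoint data as a function $\mathbf x(s)=(x_0(s),x_1(s))\in\mathbb R^2\times\mathbb R^2$. Lemma 5.1, applied at $(\omega(s),\mathbf x(s))$, gives a length $l(s)$ and functions $a,\Delta,q$ of $(\xi,s)$ on

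$$
\mathcal R=\{(\xi,s):\ \xi_-(s)\le\xi\le\xi_+(s)\},\qquad \xi_\pm(s)=s\pm hl(s).
$$

Trading will change $s$. A trade at the shadow price does not change wealth, so we need

$$
\partial_sa=0\quad\text{on }\partial\mathcal R. \tag{5.4}
$$

PROPOSITION 5.2. *For small $h>0$ there is a smooth $\mathbf x(\cdot)$ for which (5.4) holds and $\|\mathbf x-\mathbf a^0\|_{C^1(\mathbb R)}=O(h^2)$.*

PROOF. On the interval centered at $s$, write

$$
a=x_0+h\tau x_1+h^2R(\tau;\omega,\mathbf x,h).
$$

Then $R_{\tau\tau}=F$ and $R=R_\tau=0$ at $\tau=0$. So $R$ is smooth, is unchanged under $(\tau,h)\mapsto(-\tau,-h)$, and equals $\frac12\tau^2F(\omega,\mathbf x,0)$ at $h=0$. In this proof, primes on $\mathbf x$ and $\omega$ denote $d/ds$. At fixed $\xi$,

$$
\partial_sa=x_0'-x_1+h\tau x_1'-hR_\tau+h^2(R_\omega\omega'+R_{\mathbf x}\mathbf x').
$$

Put $\langle f\rangle=\frac12(f(l)+f(-l))$ and $[f]=(f(l)-f(-l))/(2l)$. For $h\neq0$, condition (5.4) is equivalent to

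$$
\begin{aligned}
x_0'&=x_1+h\langle R_\tau\rangle-h^2\langle R_\omega\omega'+R_{\mathbf x}\mathbf x'\rangle,\\
x_1'&=[R_\tau]-h[R_\omega\omega'+R_{\mathbf x}\mathbf x'].
\end{aligned}
$$

This is a linear system for $\mathbf x'$ with matrix $\mathrm{Id}+O(h)$, and each of its terms is even in $h$. It can thus be written as

$$
\mathbf x'=\mathcal G(\omega(s),\mathbf x,h), \tag{5.5}
$$

where $\mathcal G$ is smooth near $\mathcal K\times\{0\}$ and even in $h$, and $\mathcal G(\omega,\mathbf x,0)=(x_1,F(\omega,\mathbf x,0))$. At $h=0$ this is the frictionless equation, which is solved by $\mathbf a^0$.

Consider $(\mathbf x,h)\mapsto\mathbf x'-\mathcal G(\omega,\mathbf x,h)$ as a smooth map from a neighborhood of $(\mathbf a^0,0)$ in $C_b^1(\mathbb R;\mathbb R^4)\times\mathbb R$ into $C_b(\mathbb R;\mathbb R^4)$. By (3.5), inverting its derivative in $\mathbf x$ amounts to solving, for each investor separately,

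$$
\chi_0'-\chi_1=j_0,\qquad \chi_1'+\mathsf b\chi_1-\mathsf c\chi_0=j_1 .
$$

Here $j_0,j_1\in C_b$ are given, $\mathsf b$ is bounded, and $\mathsf c=2K^{-2}e^{-a_i^0}$ is bounded above and away from zero.

Let $j$ be the bounded solution of $j'+j=j_0$, and substitute $\chi_0=\chi+j$, $\chi_1=\chi'-j$. The system becomes

$$
\chi''+\mathsf b\chi'-\mathsf c\chi=j_1+j'+(\mathsf b+\mathsf c)j .
$$

By the maximum principle, this equation has exactly one solution in $C_b^2$. So the derivative is invertible, and the implicit function theorem gives a solution of (5.5). The estimate follows from $\mathcal G(\cdot,h)-\mathcal G(\cdot,0)=O(h^2)$. □

We record some consequences. First, $l=\ell+O(h^2)$, and $\xi_\pm$ are increasing bijections of $\mathbb R$ with derivatives $1+O(h)$. With $\theta=(\xi-s)/(hl(s))\in[-1,1]$, we have on $\mathcal R$

$$
\begin{gathered}
\mathbf a=\mathbf a^0+O(h^2),\qquad \Delta=-hJ\ell\theta+O(h^2),\\
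q'=\frac{3h^2}{2\ell}(1-\theta^2)+O(h^3),\qquad |q|\le\varepsilon .
\end{gathered}\tag{5.6}
$$

The frictionless functions in (5.6) are evaluated at $\xi$. The first estimate holds because $\mathbf a-\mathbf a^0$ is $O(h^2)$ at $\xi=s$ and has $\xi$-derivative $O(h)$. The others follow from Lemma 5.1.

Second, $\zeta$ depends only on $s$. At $\xi=s$, each of $\Delta,q,q'$ is $h^2$ times a smooth function of $(\omega,\mathbf x,h)$. Hence $\zeta-\zeta^0=O(h^2)$ in $C^1(\mathbb R)$, and $d\zeta/ds>0$ by Lemma 3.4.

Call a smooth function on $\mathcal R$ *flat* if its $s$-derivative vanishes on $\partial\mathcal R$. Functions of $\xi$ alone are flat, and so is $v_i$, by (5.4). Differentiating $q(\xi_\pm(s),s)=\pm\varepsilon$ and using $q'=0$ there shows that $q$ is flat.

**6. Construction and verification of the equilibrium.** The state is a continuous process $(\xi,s)$ in $\mathcal R$ satisfying

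$$
d\xi=b\,dt+\Xi\,dW,\qquad ds=ds^+-ds^-, \tag{6.1}
$$

where $s^\pm$ is nondecreasing and grows only when $\xi=\xi_\pm(s)$.

This system has a unique strong solution from any starting point in $\mathcal R$. Indeed, given a continuous path $\xi$, the path $s$ follows alternately the running maximum of $\xi_+^{-1}(\xi)$ and the running minimum of $\xi_-^{-1}(\xi)$. These barriers stay a positive distance apart, so there are finitely many alternations in finite time. This is the play operator of [19]. For two inputs, the distance between the outputs cannot grow while it exceeds the distances between corresponding barriers. So $\xi\mapsto s$ is Lipschitz in the supremum norm. Since $b$ and $\Xi$ are bounded and Lipschitz on $\mathcal R$, (6.1) is a stochastic differential equation with functional Lipschitz coefficients ([23], Chapter V).

For flat $f$, Itô's formula gives $df=\mathcal Af\,dt+\Xi f'\,dW$.

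THEOREM 6.1. *Under Standing Assumptions 2.3 and 3.3, there is $\varepsilon_0>0$ such that an equilibrium exists for every $\varepsilon\in(0,\varepsilon_0)$ and every initial division $\bar\varphi_1,\bar\varphi_2>0$ of the stock. It is adapted to the filtration of $W$ and has the state process (6.1). Consumption is $w_i(\xi)D$, and the interest rate is given by (3.2). After time zero, holdings are continuous. Investor 1 buys only when $\xi=\xi_+(s)$ and sells only when $\xi=\xi_-(s)$.*

PROOF. *Step 1. The initial state.* Along the curve $\xi=\xi_+(s)$, the function $v_1-v_2$ is continuous and tends to $\pm\infty$ as $s\to\pm\infty$. Start (6.1) at a point of this curve where

$$
V_1/V_2=e^{\varepsilon}\bar\varphi_1/\bar\varphi_2. \tag{6.2}
$$

Define $c_i$ and $H_i$ as in Lemma 3.1, and put $X_i=DV_i$. Since $v_i$ is flat, (3.4) holds.

*Step 2. Holdings and shadow prices.* Put $Y_i=y_i(X_1+X_2)$ and $\pi_i=Y_i/X_i=u_i/\sigma_i$. Define

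$$
\varphi_i(0)=\pi_i(0)\bar\varphi_i,\qquad d\log\varphi_1=y_2\,d\zeta,\qquad d\log\varphi_2=-y_1\,d\zeta, \tag{6.3}
$$

where $\zeta=\zeta(s(t))$. Let

$$
N=\varphi_1+\varphi_2,\qquad S_i=Y_i/\varphi_i,\qquad B_i=X_i-Y_i .
$$

Then $S_i(0)=X_i(0)/\bar\varphi_i$, so (6.2) gives $S_1(0)/S_2(0)=e^{q(0)}$. It follows from (4.2) and (6.3) that

$$
\varphi_1/\varphi_2=e^\zeta,\qquad S_1/S_2=e^q,\qquad d_iS_i=D/N
$$

at all times. For the last identity, note that the numbers $Vy_id_i$ have sum $1$ and ratio $e^\zeta$, and so equal $\varphi_i/N$.

Since $y_1/y_2=e^{\zeta+q}$ and $q$ is flat, the $d\zeta$ terms in $d\log Y_i$ are exactly those in (6.3). Therefore $S_i$ is an Itô process, say $dS_i=S_i(\hat\alpha_i\,dt+\hat\sigma_i\,dW)$. Moreover $S_1\,d\varphi_1+S_2\,d\varphi_2=0$.

Differentiate $\varphi_1S_1+\varphi_2S_2=X_1+X_2$ and $\log S_1-\log S_2=q$. The $dW$ terms give

$$
\textstyle\sum_i y_i\hat\sigma_i=\sum_i n_iu_i=\sum_i y_i\sigma_i,\qquad \hat\sigma_1-\hat\sigma_2=\Xi q'=\sigma_1-\sigma_2 .
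$$

Hence $\hat\sigma_i=\sigma_i$. By (3.4) and (4.3), the $dt$ terms give

$$
\begin{aligned}
\textstyle\sum_i y_i\hat\alpha_i&=\textstyle\sum_i n_i(r+\eta_iu_i)-1/V=\sum_i y_i(r+\eta_i\sigma_i-d_i),\\
\hat\alpha_1-\hat\alpha_2&=(\eta_1\sigma_1-d_1)-(\eta_2\sigma_2-d_2).
\end{aligned}
$$

We conclude that

$$
dS_i+(D/N)\,dt=S_i\big[(r+\eta_i\sigma_i)\,dt+\sigma_i\,dW\big]. \tag{6.4}
$$

*Step 3. Quotes and feasibility.* Set

$$
S^a=e^{\varepsilon/2}\sqrt{S_1S_2},\qquad S^b=e^{-\varepsilon/2}\sqrt{S_1S_2},\qquad S=(1-\lambda)S^a .
$$

Since $|q|\le\varepsilon$, both shadow prices lie in $[S^b,S^a]$. When $s$ increases we have $q=\varepsilon$. Then $\varphi_1$ increases with $S_1=S^a$, and $\varphi_2$ decreases with $S_2=S^b$. When $s$ decreases the roles are reversed.

At time zero, $q=\varepsilon$ and $q'=0$. Also $u_1>u_2$ for small $h$, by Lemma 3.4, so $\pi_1>1>\pi_2$. Thus the initial trade also takes place at the correct quotes, and $B_i(0)=-S_i(0)(\varphi_i(0)-\bar\varphi_i)$.

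From (3.4), (6.4) and $u_iX_i=\sigma_iY_i$,

$$
dB_i=(rB_i-c_i+\varphi_iD/N)\,dt-S_i\,d\varphi_i ,
$$

which is (2.1). The policy is admissible for small $\varepsilon$, because $\pi_i$ is bounded and $B_i+\varphi_iS^b\ge X_i(1-\varepsilon\pi_i)$. All three markets clear by construction.

*Step 4. Optimality.* Take any admissible policy of investor $i$, and put $X=B+\varphi S_i$. Then $X\ge0$ and $X(0)\le X_i(0)$. By (2.1), (3.3) and (6.4), the process $H_iX+\int H_iC\,dt$ is a local martingale minus the nondecreasing process

$$
\int H_i\big[(S^a-S_i)\,dL+(S_i-S^b)\,dM\big].
$$

Being nonnegative, it is a supermartingale. Hence $E\int_0^\infty H_iC\,dt\le H_i(0)X_i(0)$.

For the constructed policy,

$$
d(H_iX_i)=H_iX_i\big[-e^{-a_i}dt+(u_i-\eta_i)\,dW\big].
$$

The coefficients are bounded, and $e^{-a_i}$ is bounded away from zero. So the stochastic integral is a martingale and $E[H_i(t)X_i(t)]\to0$. This gives $E\int_0^\infty H_ic_i\,dt=H_i(0)X_i(0)$.

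The integral (2.2) converges absolutely for $c_i$. If $p_i\ne0$, its integrand is $H_ic_i/p_i$. If $p_i=0$, then $\beta_i=A_{ii}>0$ and $\log c_i$ has bounded coefficients. Finally, by concavity,

$$
e^{-\beta_it}Z_i\big[U_{p_i}(C)-U_{p_i}(c_i)\big]\le H_i(C-c_i).
$$

Integration shows that the constructed policy is optimal. □

REMARK 6.2. Let $r^0(\xi)$ be the frictionless interest rate. From (3.2),

$$
r=r^0-K\omega'\Delta-\tfrac12(\omega'+\omega_1\omega_2)\Delta^2 .
$$

By (5.6), the interest rate therefore oscillates about $r^0$ with amplitude of order $\varepsilon^{1/3}$.

**7. Turnover and the liquidity premium.** The variable $\theta$ moves much faster than $\xi$. The next lemma averages over it.

LEMMA 7.1. *Let $f_1,f_2,f_3\in C_b^\infty$ and $G=f_1/\sigma_S$. There is a flat function $\Phi$ with $\Phi=O(h^3)$ and $\Phi'=-Gq'+O(h^3)$ such that*

$$
\begin{aligned}
&f_1\Delta+f_2\Delta^2+f_3q'+\mathcal A\Phi\\
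&\qquad=\frac{h^2}{\ell}\Big\{\frac{K^2J}{2\sigma_S}\big(f_2-(v^0)'G\big)+f_3-K(\eta-\sigma_S)G-K^2G'\Big\}+O(h^3).
\end{aligned}\tag{7.1}
$$

PROOF. By (4.1), (4.2) and (5.6),

$$
\sigma_i=\sigma_S+(v^0)'\Delta+O(h^2),\qquad \sigma_1-\sigma_2=Kq'+O(h^3),\qquad d_1-d_2=O(h^3).
$$

So (4.3) gives

$$
\mathcal Aq=\sigma_S\Delta+(v^0)'\Delta^2+K(\eta-\sigma_S)q'+O(h^3).
$$

With $-Gq$ in place of $\Phi$, the left side of (7.1) is therefore

$$
\big(f_2-(v^0)'G\big)\Delta^2+\big(f_3-K(\eta-\sigma_S)G-K^2G'\big)q'+O(h^3).
$$

By (5.6), this has the form $h^2(j_0+j_2\theta^2)+O(h^3)$ with $j_0,j_2\in C_b^\infty$. The function

$$
\Psi=-\frac{h^4j_2\ell^2}{6K^2}\,(\theta^4-2\theta^2)
$$

is flat, because the derivative of $\theta^4-2\theta^2$ vanishes at $\pm1$. It satisfies $\Psi'=O(h^3)$ and $\mathcal A\Psi=-h^2j_2(\theta^2-\frac13)+O(h^3)$.

Take $\Phi=-Gq+\Psi$. This replaces $\theta^2$ by $\frac13$. Thus $q'$ is replaced by $h^2/\ell$, and $\Delta^2$ by $h^2J^2\ell^2/3=h^2K^2J/(2\sigma_S\ell)$. □

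Let $\Theta(t)=\int_{(0,t]}(dL_1+dL_2)/N$ be the cumulative turnover after time zero. Define the positive functions

$$
T=\frac{K^2\phi'}{2\ell},\qquad \Lambda=\frac{K^2\omega'}{\ell}=2\,\frac{d\omega}{d\phi}\,T. \tag{7.2}
$$

PROPOSITION 7.2. *In the equilibrium of Theorem 6.1, there is a constant $C$, independent of $t$ and $\varepsilon$, such that*

$$
E\Big|\Theta(t)-\varepsilon^{-1/3}\int_0^tT(\xi(u))\,du\Big|\le C(1+t).
$$

PROOF. Write $d|s|=ds^++ds^-$. By (6.3), $d\Theta=(\phi'(\xi)+O(h))\,d|s|$. On $\partial\mathcal R$ we have $\theta=\pm1$ and $\partial_s\theta=-(1+O(h))/(h\ell)$. So for $f\in C_b^\infty$, Itô's formula gives

$$
d\big(\tfrac12h\ell f\theta^2\big)=\Big(\frac{K^2f}{2h\ell}+O(1)\Big)dt+O(1)\,dW-(f+O(h))\,d|s| .
$$

Taking $f=1$ shows that $E\int_0^td|s|\le C(1+t)/h$. Taking $f=\phi'$ then gives the result. □

The consumption-based capital asset pricing model assigns the price of risk $\eta$ to this economy. The corresponding deflator, at the equilibrium interest rate, is

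$$
dH=-H\big(r\,dt+\eta(\xi)\,dW\big),\qquad H(0)=1 .
$$

A change of the quote within the spread can alter its instantaneous return greatly. We therefore measure the liquidity premium as the extra discount rate needed to recover the price from the dividends.

THEOREM 7.3. *In the equilibrium of Theorem 6.1, for all $t\ge0$,*

$$
S(t)=(1+O(\varepsilon))\,E\Big[\int_t^\infty\frac{H(u)}{H(t)}\exp\Big(-\varepsilon^{2/3}\int_t^u\Lambda(\xi(x))\,dx\Big)\frac{D(u)}{N(u)}\,du\ \Big|\ \mathcal F(t)\Big]. \tag{7.3}
$$

*Moreover, there is an Itô process $S^*=(1+O(\varepsilon))S$ whose volatility $\sigma^*$ and mean rate of return $\alpha^*$, including dividends, satisfy*

$$
\alpha^*-r=\eta\,\sigma^*+\varepsilon^{2/3}\Lambda(\xi)+O(\varepsilon). \tag{7.4}
$$

PROOF. Take $\Phi$ from Lemma 7.1 with $f_1=f_2=0$ and $f_3=K^2\omega'$. Put

$$
\log S^*=\log S_2+\omega q+\Phi,\qquad d^*=D/(NS^*).
$$

Then $\sigma^*=\sum\omega_i\sigma_i+O(h^3)$ and $d^*=d_i+O(h^3)$. By (6.4), the drift of $\log S^*$ is

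$$
r+\textstyle\sum_i\omega_im_i+K^2\omega'q'+\mathcal A\Phi+O(h^3)=r+\sum_i\omega_im_i+h^2\Lambda+O(h^3).
$$

We also have

$$
\textstyle\sum_i\omega_i\eta_i\sigma_i=\eta\sum_i\omega_i\sigma_i+\omega_1\omega_2\Delta(\sigma_1-\sigma_2)=\eta\sigma^*+O(h^3)
$$

and $\sum\omega_i\sigma_i^2=(\sigma^*)^2+O(h^3)$. Adding $\frac12(\sigma^*)^2+d^*$ to the drift of $\log S^*$ gives (7.4).

Let $P=HS^*\exp(-h^2\int_0^t\Lambda)$. By (7.4),

$$
dP=P\big[-\tilde d\,dt+(\sigma^*-\eta)\,dW\big],\qquad \tilde d=d^*+O(h^3).
$$

The coefficients are bounded, and $d^*$ is bounded away from zero. As in Step 4 of the proof of Theorem 6.1, $P(t)=E[\int_t^\infty\tilde dP\,du\mid\mathcal F(t)]$. Since $\tilde dS^*=(1+O(\varepsilon))D/N$, this is (7.3). □

Together, (7.2), Proposition 7.2 and Theorem 7.3 give (1.1).

EXAMPLE 7.4. Let $p_1=p_2=0$, $\beta_1=\beta_2>0$ and $0<K=\delta_1-\delta_2<\sigma$. Then $\sigma_S=\sigma$ and $J=\sigma+K(w_2-w_1)$, so

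$$
\Lambda=w_1w_2\,K^{4/3}\Big(\tfrac23\sigma\big(\sigma+K(w_2-w_1)\big)\Big)^{1/3}.
$$

**8. Sensitivity of the stock price.** In (8.1)–(8.3), the functions $v$, $v_i$, $a_i$, $u_i$ and $I_i$ are the frictionless ones. Define

$$
f_{i1}=\frac{KI_i''+(\eta+\sigma-e_i)I_i'}{I_i},\qquad f_{i2}=\frac{I_i''+(\omega_2-\omega_1)I_i'}{2I_i},\qquad G_i=\frac{f_{i1}}{\sigma_S}. \tag{8.1}
$$

These are in $C_b^\infty$. Let $\psi_i$ be the unique bounded solution of

$$
\begin{gathered}
\tfrac12K^2\psi_i''+\big(b_0+K(u_i-\eta)\big)\psi_i'-e^{-a_i}\psi_i+\Sigma_i=0,\\
\Sigma_i=\frac{K^2}{\ell}\Big[\frac{J}{2\sigma_S}(f_{i2}-v'G_i)-(v_i'-v')G_i-G_i'\Big],
\end{gathered}\tag{8.2}
$$

and put

$$
\Pi=\frac{v_1'\psi_2-v_2'\psi_1}{v_1'-v_2'}. \tag{8.3}
$$

For given endowments, the frictionless economy starts at the unique point $\bar\xi$ where $V_1^0/V_2^0=\bar\varphi_1/\bar\varphi_2$. Its initial stock price is $S^0=e^{v^0(\bar\xi)}$.

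THEOREM 8.1. *In the equilibrium of Theorem 6.1, $v_i=v_i^0+\varepsilon^{2/3}\psi_i+O(\varepsilon)$ on $\mathcal R$, and*

$$
S(0)=S^0\big(1+\varepsilon^{2/3}\,\Pi(\bar\xi)+O(\varepsilon)\big). \tag{8.4}
$$

PROOF. By (3.6), substituting $v_i^0$ into the left side of (3.5) gives $f_{i1}\Delta+f_{i2}\Delta^2$. The difference $\chi=v_i-v_i^0$ is flat, and $\chi$ and $\chi'$ are $O(h^2)$ by (5.6). Expanding (3.5) about $v_i^0$ yields

$$
\mathcal L\chi+f_{i1}\Delta+f_{i2}\Delta^2=O(h^3),\qquad \mathcal Lf:=\mathcal Af+K(u_i^0-\eta)f'-e^{-a_i^0}f .
$$

Apply Lemma 7.1 with $f_1=f_{i1}$, $f_2=f_{i2}$ and $f_3=-K(u_i^0-\eta)G_i$. Since $u_i^0-\sigma_S=K(v_i^0-v^0)'$, we obtain

$$
\mathcal L\Phi+f_{i1}\Delta+f_{i2}\Delta^2=h^2\Sigma_i+O(h^3).
$$

Also $\mathcal L\psi_i=-\Sigma_i+O(h)$. So the bounded flat function $f=\chi-\Phi-h^2\psi_i$ satisfies $\mathcal Lf=O(h^3)$.

Start (6.1) at any point of $\mathcal R$, and change measure on $[0,t]$ so that $W$ has the bounded drift $K(u_i^0-\eta)/\Xi$. Apply Itô's formula to $f\exp(-\int e^{-a_i^0})$, take expectations and let $t\to\infty$. This gives

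$$
\sup|f|\le\sup e^{a_i^0}\cdot\sup|\mathcal Lf|=O(h^3),
$$

which is the first claim.

By Lemma 3.4, $(v_1^0-v_2^0)'$ is bounded away from zero. So (6.2) gives

$$
\xi(0)=\bar\xi-h^2\,\frac{\psi_1-\psi_2}{(v_1^0-v_2^0)'}(\bar\xi)+O(h^3).
$$

Substitute this into $\log S(0)=v_1(\xi(0),s(0))-\log\bar\varphi_1+O(\varepsilon)$ to obtain (8.4). □

By the *symmetric economy* we mean the case

$$
p_1=p_2=p=1-\gamma,\qquad \beta_1=\beta_2=\beta,\qquad \delta_1=-\delta_2=K/2,
$$

with $\rho:=\beta-pg-\frac12p^2\sigma^2>0$. By Proposition A.1, it satisfies both standing assumptions for small $K$.

COROLLARY 8.2. *In the symmetric economy with fixed endowments,*

$$
\lim_{K\downarrow0}\frac{\Pi(\bar\xi)}{\Lambda(\bar\xi)}=-\frac p{4\rho}.
$$

*Thus, for small $K$ and then small $\varepsilon$, the costs raise the price if $p<0$ and lower it if $0<p<1$. In both cases the change is of exact order $\varepsilon^{2/3}$.*

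PROOF. Here $\omega_i=w_i$, $\omega'=w_1w_2/\gamma$ and $b_0=0$. By Proposition A.1, $a_i^0\to-\log\rho$ uniformly with all derivatives as $K\downarrow0$. In the same sense,

$$
\sigma_S\to\sigma,\qquad J\to\sigma,\qquad (v^0)'\to0,\qquad (v_i^0)'\to w_i'/w_i,\qquad G_i\to p\,w_i'/w_i .
$$

Hence $\sum w_i\big((v_i^0)'G_i+G_i'\big)\to p(w_1+w_2)''=0$. Next, (8.1) gives

$$
f_{12}\to\frac{pw_2}{2\gamma}\Big(\frac{w_2-w_1}{\gamma}-w_1\Big),
$$

and the limit of $f_{22}$ is obtained by exchanging $w_1$ and $w_2$. So $\sum w_if_{i2}\to-p\omega'/2$. Since $K^2/\ell$ is of order $K^{4/3}$,

$$
\textstyle\sum_i w_i\Sigma_i=-\tfrac p4\Lambda+o(K^{4/3}).
$$

The functions $K^{-4/3}\Sigma_i$ are bounded in $C^2$, and the derivative terms in (8.2) have coefficients $O(K)$. The maximum principle therefore gives $\psi_i=\Sigma_i/\rho+o(K^{4/3})$. Finally, $\Pi=\sum w_i\psi_i+o(K^{4/3})$ and $w_i(\bar\xi)\to\bar\varphi_i$. □

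**9. Survival of the investors.** Without costs, $\xi$ is a Brownian motion with drift $\kappa_2-\kappa_1$. If the indices differ, the consumption share of the investor with the larger index tends to zero almost surely. Put $J_1=\sigma+K/\gamma_1$, $J_2=\sigma-K/\gamma_2$ and

$$
k_1=\Big(\frac{2KJ_1}{3\sigma^2}\Big)^{1/3}\Big[\frac{KJ_1}4-e_2(e_2-\sigma)\Big],\qquad
k_2=\Big(\frac{2KJ_2}{3\sigma^2}\Big)^{1/3}\Big[\frac{KJ_2}4+e_1(e_1-\sigma)\Big].
$$

THEOREM 9.1. *Suppose the standing assumptions hold with $\kappa_1=\kappa_2$. Fix $k\in\mathbb R$ and replace $\beta_2$ by $\beta_2+k\varepsilon^{2/3}$. For all small $\varepsilon$, the resulting economy has an equilibrium of the form given in Theorem 6.1, with the following properties.*

(i) *If $-k_1<k<k_2$, then $\sup_tE\,e^{c|\xi(t)|}<\infty$ for some $c>0$. In particular, almost surely neither consumption share tends to zero.*

(ii) *If $k_2<k<-k_1$, then almost surely one consumption share tends to $1$. Each investor is the survivor with positive probability.*

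PROOF. The change in $\beta_2$ makes $b_0=kh^2$ and adds $\omega_2kh^2$ to $r$. So $F,F_1,F_2$ acquire a smooth dependence on $h^2$ and are unchanged at $h=0$. We still have $F_1=0$ at $\Delta=q=q'=0$. The proofs in Sections 5 and 6, and that of Lemma 7.1, therefore apply without change, with the original frictionless economy as the reference.

Apply Lemma 7.1 with $f_1=\eta$, $f_2=\frac12(\omega_2-\omega_1)$ and $f_3=0$. The process $\tilde\xi=\xi+\Phi$ has diffusion coefficient $K+O(h)$ and drift $h^2(k+j(\xi))+O(h^3)$, where $h^2j$ is the main term on the right of (7.1).

At both ends of the line, $\sigma_S\to\sigma$, $(v^0)'\to0$ and $G'\to0$. Also $(\eta,J)$ tends to $(e_2,J_1)$ at $-\infty$ and to $(e_1,J_2)$ at $+\infty$. Hence $j(-\infty)=k_1$ and $j(+\infty)=-k_2$.

Fix $h$ small. In case (i), the drift points toward the origin, and is bounded away from zero, outside a bounded interval. For small $c>0$, the drift of $\cosh(c\tilde\xi)$ is then at most $C_1-C_2\cosh(c\tilde\xi)$, with $C_1,C_2>0$. This gives the moment bound. By Fatou's lemma, $\liminf|\xi(t)|<\infty$ almost surely.

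In case (ii), the drift points outward, and is bounded away from zero, outside an interval $[-R,R]$ containing $\tilde\xi(0)$. For small $c>0$, the process $e^{-c|\tilde\xi|}$ is a supermartingale while $|\tilde\xi|\ge R$. So from $\pm(R+1)$ the conditional probability of never returning to $[-R,R]$ is at least $1-e^{-c}$. On that event $\tilde\xi\to\pm\infty$, by the law of large numbers for its martingale part.

The coefficients are bounded and the diffusion is nondegenerate. So from any point of $[-R,R]$ the process leaves $(-R-1,R+1)$ almost surely, and through each end with positive probability. The assertion follows. □

REMARK 9.2. Both cases occur. In the symmetric economy, expansion in $K$ gives

$$
k_1+k_2=\Big(\frac{2\sigma^2}3\Big)^{1/3}\,\frac{13-16\gamma}6\,K^{4/3}+o(K^{4/3}).
$$

For small $K$, the interval in (i) is thus nonempty if $\gamma<13/16$, and the interval in (ii) is nonempty if $\gamma>13/16$. For logarithmic utility, both brackets in the definitions of $k_1,k_2$ equal $-K\sigma/4$, so (ii) applies for every $K\in(0,\sigma)$ and all $k$ near zero.

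## APPENDIX

### Sufficient conditions for the standing assumptions

PROPOSITION A.1. *Let $0<K<\gamma_2\sigma$. Both standing assumptions hold in each of the following cases.*

(i) *$p_1=p_2=0$ and $\beta_1,\beta_2>0$.*

(ii) *$\beta_1$ and $\beta_2$ are sufficiently large, with their difference and all other parameters fixed.*

(iii) *The economy is symmetric and $K$ is sufficiently small.*

(iv) *$\delta_1=\delta_2=0$, $\beta_1=\beta_2=\beta>0$, $\gamma_1<\gamma_2$, $g\ge0$, all $A_{ij}>0$, and $\sigma$ is below a positive threshold depending only on $\beta,g,\gamma_1,\gamma_2$.*

*In the limits considered in (ii) and (iii), $a_i^0+\log A_{11}\to0$ uniformly with all derivatives.*

PROOF. Suppose first that $a_1^0$ and $a_2^0$ are constant. Then $u_1^0=\sigma+K\omega_2/\gamma_1$ and $u_2^0=\sigma-K\omega_1/\gamma_2$ are bounded away from zero. So is

$$
(\zeta^0)'=\Big(\frac{\omega_2}{\gamma_1}+\frac{\omega_1}{\gamma_2}\Big)\Big[1-\frac{K\omega_1\omega_2}{\gamma_1\sigma+K\omega_2}+\frac{K\omega_1\omega_2}{\gamma_2u_2^0}\Big],
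$$

because the bracket is at least $\gamma_1\sigma/(\gamma_1\sigma+K)$. In case (i), $A_{ij}=\beta_i$ and $e^{a_i^0}=1/\beta_i$, so the proof is complete.

In case (ii) every $A_{ij}$ tends to infinity, and in case (iii) every $A_{ij}$ tends to $\rho$. In both cases $z_\pm\to\pm\infty$, while the functions $f_i$ of (3.7) do not change. The probability density $A_{11}\Gamma$ then satisfies

$$
\int A_{11}\Gamma(y)\big(e^{C|y|}-1\big)\,dy\to0\qquad\text{for every }C .
$$

Since $|f_i^{(n)}(\xi+y)-f_i^{(n)}(\xi)|\le C_n(e^{C_n|y|}-1)f_i(\xi)$, the last assertion of the proposition follows from (3.7). The lower bounds just obtained therefore persist.

In case (iv) we count zeros, in the manner of the variation-diminishing property [18]. Let $\nu=\gamma_2-\gamma_1$, so that $K=\nu\sigma$ and $b_0=\nu g$. Without costs, $D$ is then a constant multiple of $e^{\xi/\nu}$. Define the functions

$$
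c_i=e^{\xi/\nu}w_i,\qquad X_i=e^{\xi/\nu}V_i^0,\qquad m=e^{-\xi/\nu}w_1^{-\gamma_1}.
$$

We have $KX_i'=u_i^0X_i$ and $\mathcal P(mX_i)=mc_i$. By (3.3), $\mathcal Pm=r^0m$.

In the variable $\tau=\gamma_1\log c_1$, each $c_i$ is a multiple of $e^{\tau/\gamma_i}$, and $\partial_\tau\omega=(1/\gamma_1-1/\gamma_2)\omega_1\omega_2$. We claim that, for small $\sigma$,

$$
r^0>0,\qquad (\partial_\tau-1/\gamma_i)\,r^0<0,\qquad (\partial_\tau-1/\gamma_1)(\partial_\tau-1/\gamma_2)\,r^0>0. \tag{A.1}
$$

These are polynomial inequalities in $\omega\in[0,1]$, so it suffices to check them at $\sigma=0$. There $r^0=\beta+g(\gamma_2-\nu\omega)>0$. Hence $\partial_\tau r^0\le0$ and $|\partial_\tau^2r^0|\le(1/\gamma_1-1/\gamma_2)|\partial_\tau r^0|$, and (A.1) follows.

Count zeros with multiplicity, and let $(t_0,t_1,t_2)\ne0$. By (A.1) and Rolle's theorem, $t_0r^0+t_1c_1+t_2c_2$ has at most two zeros. It has at most one if $t_1t_2=0$.

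Put $f=m(t_0+t_1X_1+t_2X_2)$, so that $\mathcal Pf=m(t_0r^0+t_1c_1+t_2c_2)$. The values of $Q$ at the limits of $m'/m$ are the limits of $r^0$, which are positive. The limits of $m'/m$ thus lie in $(z_-,z_+)$. Together with Lemma 3.2, this gives

$$
e^{-z_+\xi}f\to0\ \text{ at }+\infty,\qquad e^{-z_-\xi}(f'-z_+f)\to0\ \text{ at }-\infty .
$$

Two applications of Rolle's theorem show that $f$ has no more zeros than $\mathcal Pf$.

Consequently $t_0+X_i$ never has a double zero, so $X_i'\ne0$. Likewise $t_0+t_1X_1+t_2X_2$ never has a triple zero, so $(X_1'/X_2')'\ne0$. Thus $u_i^0$ and $(\zeta^0)'$ never vanish. Their limits at $\pm\infty$ are positive, so they are positive everywhere. □
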